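# SHARPER RATES FOR SVRG WITH TWO-POINT STEPSIZES IN FINITE SUM OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic two-point stepsize gradient (STSG) method of Shao, Xue, Yu and Zheng for an average of $n$ smooth convex functions with condition number $\kappa$. Its original analysis needs epochs of length $T$ of order $\kappa^3$ and gives a contraction $1-\Theta(1/\kappa)$ per epoch. We prove that $T$ of order $\kappa\log\kappa$ suffices. Moreover, the error halves every $\tilde O(1+\sqrt\kappa/T^{1/4})$ epochs until it reaches the level $\kappa^2\epsilon$, where $\epsilon$ is the switching threshold. For small $\epsilon$, each halving costs $\tilde O(n+n^{3/4}\sqrt\kappa+\kappa^{5/4})$ gradients. An example shows that the level $\kappa^2\epsilon$ and the slower rate below it are sharp. Finally, a simple change of the stepsize rule gives a contraction factor independent of $\kappa$ and reduces the cost to $\tilde O(n+\kappa)$.

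*2020 Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C25.

*Key words and phrases.* Stochastic optimization, variance reduction, two-point stepsize, Moreau envelope.

## 1. Introduction

Fitting a regularized logistic or least squares model to $n$ samples leads to a problem of the form
$$\min_{w\in\mathbb R^d}F(w)\triangleq\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$
Here each $f_i$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with minimizer $w_*$. We write $\kappa=L/\mu$ and measure cost by the number of component gradients evaluated. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(2\kappa)$.

### 1.1. Background of SVRG

The stochastic variance reduced gradient (SVRG) method [6] works in epochs. Epoch $k$ computes $g_k=\nabla F(\tilde w_k)$ at a snapshot $\tilde w_k$ and makes $T$ updates
$$w_{t+1}=w_t-\eta_k\nu_t,\qquad \nu_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(\tilde w_k)+g_k,\qquad w_0=\tilde w_k.\tag{2}$$
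Put $\Delta_k=F(\tilde w_k)-F(w_*)$. With a learning rate tuned to $L$ and a random inner iterate as the next snapshot, SVRG reaches $\mathbb E\Delta_k\le\alpha\Delta_0$ at cost $O((n+\kappa)\log(1/\alpha))$. Tuned momentum replaces $\kappa$ by $\sqrt{n\kappa}$ [1].

To avoid tuning the learning rate, Tan, Ma, Dai and Qian [11] computed it from the long two-point stepsize of Barzilai and Borwein [3]. Their method is called SVRG-BB. The STSG method of Shao, Xue, Yu and Zheng [10] switches between the long and short stepsizes according to a threshold $\epsilon$.

The proofs of [11, Theorem 3.8] and [10, Theorem 2.7] require $T$ of order $\kappa^3$ and yield the factor $1-\Theta(1/\kappa)$ per epoch. The best published cost we know for SVRG with two-point stepsizes is $O((n+\kappa^2)\log(1/\alpha))$. It is due to Li, Wang and Giannakis [7], who rescale the stepsize and change the snapshot rule.

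### 1.2. Motivation and organization

These analyses use only the fact that a two-point stepsize lies in $[1/L,1/\mu]$. We show that the long stepsize cannot stay small unless the gradient is decreasing. This gives the following bounds on the cost, with the factor $\log(1/\alpha)$ omitted.

| Method | Result | Cost |
|---|---|---|
| SVRG-BB, STSG | [11], [10] | $O(n\kappa+\kappa^4)$ |
| Rescaled stepsize, modified snapshot | [7] | $O(n+\kappa^2)$ |
| SVRG-BB, STSG with small $\epsilon$ | Theorem 2.11 | $\tilde O(n+n^{3/4}\sqrt\kappa+\kappa^{5/4})$ |
| Interior two-point rule | Theorem 2.12 | $\tilde O(n+\kappa)$ |

For $n\approx\kappa$, the four exponents of $\kappa$ are $4$, $2$, $5/4$ and $1$. Theorem 2.11 concerns the unmodified STSG method and covers every threshold. As in the earlier results, $T$ must be large enough in terms of $\kappa$.

Section 2 describes the algorithms and proves the upper bounds. Section 3 shows that the dependence on the threshold is sharp. Section 4 concludes.

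## 2. Algorithm

We begin with three notions used in the analysis.

**Definition 2.1.** [Bregman distance] $D(w,p)=F(w)-F(p)-\langle\nabla F(p),w-p\rangle$.

**Definition 2.2.** [Proximal quotient] For $r>0$, let
$$M_r(x)=\frac2r\max_p\Big\{F(x)-F(p)-\frac{\|x-p\|^2}{2r}\Big\},\qquad M_0(x)=\|\nabla F(x)\|^2.$$
The maximizer $p_r(x)$ satisfies $x=p_r(x)+r\nabla F(p_r(x))$. For $x\neq w_*$, put
$$q_r(x)=\frac{D(x,p_r(x))}{\|\nabla F(p_r(x))\|^2}.$$

Thus $M_r$ is the normalized gap between $F$ and its Moreau envelope, a classical quantity in the theory of gradient flows [2, Section 3.1]. Informally, $M_r$ is the squared speed of the flow over a time $r$, and $q_r$ measures how far the flow is from uniform straight motion.

**Definition 2.3.** [Tracking] A point $w$ *tracks* $x$ with duration $\tau\ge0$ and error $S\ge0$ if

1. $M_r(w)\le M_{r+\tau/2}(x)+S/r$ for all $r>0$;
2. $\|w-z\|^2\le\tau S$ for some $z$ obtained from $x$ by full gradient steps whose learning rates lie in $(0,1/L]$ and sum to $\tau$.

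**Remark 1.** Such gradient steps are nonexpansive and do not increase the gradient norm. Since $\sqrt{\tau S}+\sqrt{\tau'S'}\le\sqrt{(\tau+\tau')(S+S')}$, tracking is transitive, with durations and errors adding. Every point tracks itself with $\tau=S=0$.

### 2.1. Preparation: Two-point stepsize

For $u\ne u'$, let $s=u'-u$ and $y=\nabla F(u')-\nabla F(u)$. The stepsizes of [3] are
$$a^{\rm long}(u,u')=\frac{\|s\|^2}{\langle s,y\rangle},\qquad a^{\rm short}(u,u')=\frac{\langle s,y\rangle}{\|y\|^2}.$$
Co-coercivity, the Cauchy–Schwarz inequality and strong convexity give
$$1/L\le a^{\rm short}\le a^{\rm long}\le1/\mu.$$

### 2.2. Algorithm

We call $a_k=T\eta_k$ the *duration* of epoch $k$. Write $s_k=\tilde w_{k+1}-\tilde w_k$ and $y_k=g_{k+1}-g_k$.

> **Algorithm 1** (STSG [10]). Given $\tilde w_0$, $a_0$, $T$ and $\epsilon\ge0$, repeat for $k=0,1,\dots$:
>
> 1. Make $T$ updates (2) with $\eta_k=a_k/T$ and independent uniform indices. Set $\tilde w_{k+1}=w_T$.
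> 2. If $\langle s_k,y_k\rangle<\epsilon$, set $a_{k+1}=a^{\rm short}(\tilde w_k,\tilde w_{k+1})$. Otherwise set $a_{k+1}=a^{\rm long}(\tilde w_k,\tilde w_{k+1})$.

> **Algorithm 2** (Interior two-point rule). Replace step 2 by
> $$a_{k+1}=\max\{a_k,\ a^{\rm long}(\tilde w_k+s_k/3,\ \tilde w_k+2s_k/3)\}.$$

**Remark 2.** If $s_k=0$, both algorithms keep $a_{k+1}=a_k$. Algorithm 1 with $\epsilon=0$ is SVRG-BB. Algorithm 2 needs two more full gradients per epoch.

### 2.3. Convergence analysis

**Assumption 1.** $F$ is $\mu$-strongly convex.

**Assumption 2.** Each $f_i$ is convex and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** $a_0\in[1/L,1/\mu]$ and $\beta\triangleq240\log_2(2T)/T\le1/(160\kappa)$.

The condition on $\beta$ holds whenever $T\ge C\kappa\log(2\kappa)$. If $a_0$ lies outside the stated interval, our results apply from the first computed stepsize onward.

Dividing all $f_i$ and $\epsilon$ by $L$ and multiplying $a_0$ by $L$ leaves the iterates unchanged. **In all lemmas and proofs we therefore take $L=1$.** Then $\mu=1/\kappa$, $1\le a_k\le\kappa$ and $\eta_k\le1$. Applying [8, Theorem 2.1.5] to each $f_i$ gives
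$$\|\nabla F(w)-\nabla F(p)\|^2\le\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(p)\|^2\le2D(w,p).\tag{3}$$

The proof has three parts. Lemmas 2.4–2.7 show that the snapshots track gradient descent. Lemmas 2.8 and 2.9 show that the duration doubles while the motion is nearly uniform. Lemma 2.10 bounds how often the motion can fail to be nearly uniform.

**Lemma 2.4.** *For all $x,p$ and $r>0$,*
$$0\le\|\nabla F(p)\|^2+\frac2rD(x,p)-M_r(x)\le\frac{\|x-p-r\nabla F(p)\|^2}{r^2}.\tag{4}$$
*For $x\ne w_*$, the function $r\mapsto q_r(x)$ is nondecreasing, and*
$$-\frac{d}{dr}\log M_r(x)=\frac{2q_r(x)}{r(r+2q_r(x))}\in\Big[\frac1{\kappa+r},\frac1{1+r}\Big].\tag{5}$$
*In particular, $(\kappa+r)M_r$ is nonincreasing in $r$, while $(1+r)M_r$ and $rM_r$ are nondecreasing. Moreover,*
$$rM_r(x)\le2(F(x)-F(w_*))\le(\kappa+r)M_r(x).\tag{6}$$

*Proof.* By convexity, $F(x)-F(u)\le D(x,p)+\langle\nabla F(p),x-u\rangle$ for every $u$. Inserting this in Definition 2.2 proves the left inequality in (4). Using $p$ as a trial point proves the right one.

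Hence $p_r=p_r(x)$ minimizes $\|\nabla F(p)\|^2+2D(x,p)/r$, and the minimum is $M_r$. Comparing the minimizers for $r<r'$ gives
$$2D(x,p_r)\le\frac{M_r-M_{r'}}{1/r-1/r'}\le2D(x,p_{r'}).$$
Minimality of $p_{r'}$ then forces $\|\nabla F(p_{r'})\|\le\|\nabla F(p_r)\|$, so $q_r\le q_{r'}$.

Since $p_r$ is continuous in $r$, we also get $dM_r/dr=-2D(x,p_r)/r^2$. This is the identity in (5). The bounds in (5), and continuity of $M_r$ at $0$, follow from $\mu r^2/2\le q_r\le r^2/2$. Finally, $rM_r\to2(F(x)-F(w_*))$ as $r\to\infty$, which gives (6). ∎

**Lemma 2.5.** *Let $z$ be obtained from $x$ by $m\ge1$ full gradient steps with learning rate $\eta\le1$, and let $\tau=m\eta$. Then every $w$ tracks $x$ with duration $\tau$ and error $2D(w,z)+3\|w-z\|^2/\tau$.*

*Proof.* Only the first condition of Definition 2.3 needs proof. Denote the iterates by $z_t$ and put $g=\nabla F(z)$. Applying (3) to $D(z_t,z_{t+1})$ gives the known descent inequality (cf. [12])
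$$F(z_t)-F(z_{t+1})\ge\frac\eta2\big(\|\nabla F(z_t)\|^2+\|\nabla F(z_{t+1})\|^2\big).$$
Summing, and using Cauchy–Schwarz and the monotonicity of the gradient norms, we obtain
$$2(F(x)-F(z))-\|x-z\|^2/\tau\ge\tau\|g\|^2.\tag{7}$$
If $\tau\ge2r$, then $\|g\|^2\le M_\tau(x)\le M_{r+\tau/2}(x)$, and (4) with $p=z$ finishes the proof.

Suppose $\tau<2r$. Let $p=p_r(z)$ and $\bar g=\nabla F(p)$. Since $D(z,p)\le r\langle g-\bar g,\bar g\rangle$, (4) gives $M_r(z)\le\|g\|^2-\|g-\bar g\|^2$. Using (7) and
$$\frac{\|x-p\|^2}{r+\tau}\le\frac{\|x-z\|^2}\tau+\frac{\|z-p\|^2}r,$$
we find
$$M_{r+\tau}(x)\ge\frac{\tau\|g\|^2+rM_r(z)}{r+\tau}\ge M_r(z)+\frac\tau{r+\tau}\|g-\bar g\|^2.$$
Now $D(w,p)=D(w,z)+D(z,p)+\langle g-\bar g,w-z\rangle$. By (4) and Young's inequality,
$$\begin{aligned}M_r(w)&\le M_r(z)+\frac2rD(w,z)+\frac2r\langle g-\bar g,w-z\rangle\\&\le M_{r+\tau}(x)+\frac2rD(w,z)+\frac{r+\tau}{\tau r^2}\|w-z\|^2.\end{aligned}$$
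The claim follows because $r+\tau\le3r$ and $M_{r+\tau}\le M_{r+\tau/2}$. ∎

Given a point $x$ and a number $R>0$, we repeatedly use the notation
$$p=p_R(x),\quad\bar g=\nabla F(p),\quad v=\|\bar g\|,\quad G=D(\cdot,p),\quad H=G(x).\tag{8}$$
The function $G$ is convex and nonnegative, with $\nabla G=\nabla F-\bar g$. Also $x-p=R\bar g$, $M_R(x)=v^2+2H/R$ and $q_R(x)=H/v^2$.

**Lemma 2.6.** *In the notation (8), let $w$ track $x$ with duration $\tau\le R/2$ and error $S$. Then $e=w-x+\tau\bar g$ satisfies*
$$\|e\|^2\le\tau(4H+2S),\qquad G(w)\le3H+\tfrac32S.$$

*Proof.* Let $z_t$ be the gradient iterates of Definition 2.3, and let $\tau_t$ be the sum of the first $t$ learning rates. The point $x_t=x-\tau_t\bar g$ lies on the segment $[p,x]$, so $G(x_t)\le H$. By convexity and (3),
$$\langle\nabla G(z_t),z_t-x_t\rangle\ge\tfrac12\|\nabla G(z_t)\|^2-H.$$
A step with learning rate $\eta\le1$ changes $z_t-x_t$ by $-\eta\nabla G(z_t)$. It therefore increases $\|z_t-x_t\|^2$ by at most $2\eta H$. Thus $\|z-x+\tau\bar g\|^2\le2\tau H$, which gives the first bound.

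Put $r=R-\tau\ge\tau$, so that $e=w-p-r\bar g$. Using both sides of (4),
$$\frac2rG(w)\le M_r(x)+\frac Sr-v^2+\frac{\|e\|^2}{r^2}\le\frac{6H+3S}r.\qquad∎$$

Let $\mathbb E_k$ denote expectation conditional on the history before epoch $k$. The next proof compares each iterate with an earlier one and halves the remaining time, as in the last-iterate analyses of [9, 5]. Moreau envelopes with a shrinking parameter are used for a related purpose in [4].

**Lemma 2.7.** *There is a random variable $Z_k\ge0$, known at the end of epoch $k$, such that $\tilde w_{k+1}$ tracks $\tilde w_k$ with duration $a_k$ and error $Z_k$. Whenever $\tilde w_k$ tracks a point $x$ with duration $\tau$ and error $S$, and $R\ge2(\tau+a_k)$, we have, in the notation (8),*
$$\mathbb E_kZ_k\le\beta a_k(H+S).\tag{9}$$

*Proof.* Fix $\tilde w_k$ and $\eta=\eta_k$. For the analysis, add one more inner step, and put
$$\sigma^2=\max_{0\le t\le T}\mathbb E_k\|\nu_t-\nabla F(w_t)\|^2<\infty.$$

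Fix $0\le l<m\le T$. Let $(z_t)_{t\ge l}$ be full gradient descent with learning rate $\eta$ and $z_l=w_l$. Unbiasedness and (3) give
$$\mathbb E_k\|w_{t+1}-z_{t+1}\|^2\le\mathbb E_k\|w_t-z_t\|^2-2\eta\,\mathbb E_kD(w_t,z_t)+\eta^2\sigma^2.$$
Consequently,
$$\mathbb E_k\|w_t-z_t\|^2\le(t-l)\eta^2\sigma^2,\qquad\sum_{t=l}^m2\,\mathbb E_kD(w_t,z_t)\le(m-l+1)\eta\sigma^2.$$
At least half of these indices lie in $[(l+m)/2,m]$, so one such index $t$ has $\mathbb E_kD(w_t,z_t)\le\eta\sigma^2$. This index does not depend on the samples of the epoch. By Lemma 2.5, $w_t$ tracks $w_l$ with duration $(t-l)\eta$ and expected error at most $5\eta\sigma^2$.

Start with $l=0$ and repeat with $t$ in place of $l$. We reach $m$ after at most $\log_2(2T)$ repetitions. By transitivity, $w_m$ tracks $\tilde w_k$ with duration $m\eta$ and an error $Z^{(m)}$ satisfying
$$\mathbb E_kZ^{(m)}\le5\log_2(2T)\,\eta\sigma^2=\beta a_k\sigma^2/48.$$
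Set $Z^{(0)}=0$ and $Z_k=Z^{(T)}$.

For $x,R$ as in the statement, (3) and Lemma 2.6 yield
$$\mathbb E_k\|\nu_t-\nabla F(w_t)\|^2\le4\,\mathbb E_kG(w_t)+4G(\tilde w_k)\le24H+12S+6\,\mathbb E_kZ^{(t)}.$$
The last term is at most $\sigma^2/2$. Hence $\sigma^2\le48(H+S)$, and (9) follows. ∎

**Remark 3.** The number $\mathbb E_kZ_k$ depends only on $(\tilde w_k,a_k)$, and (9) holds for all admissible $x,R$ simultaneously. We may therefore choose $x$ and $R$ after observing the whole run.

Define
$$V_k=M_\kappa(\tilde w_k),\qquad X_k=\frac{Z_k}{a_kM_{2a_k}(\tilde w_k)},\qquad t_k=\sum_{i<k}a_i.$$
If $\tilde w_k=w_*$, the iterates remain there and we set $X_k=0$. By (6), $\Delta_k\le\kappa V_k\le2\Delta_k$.

**Corollary 1.** *We have $\mathbb E_kX_k\le\beta a_k$ and, for all $r>0$,*
$$M_r(\tilde w_{k+1})\le\big(1+X_k(1+a_k/r)\big)M_{r+a_k/2}(\tilde w_k).\tag{10}$$
*Furthermore,*
$$V_{k+1}\le(1+2X_k)\Big(1-\frac{a_k}{5\kappa}\Big)V_k,\qquad\mathbb E_kV_{k+1}\le\Big(1-\frac{a_k}{10\kappa}\Big)V_k.\tag{11}$$

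*Proof.* Apply (9) with $x=\tilde w_k$ and $R=2a_k$, for which $H\le a_kM_{2a_k}(x)$. This bounds $\mathbb E_kX_k$.

Since $M_r$ is nonincreasing and $rM_r$ is nondecreasing, we have $aM_{2a}\le(r+a)M_{r+a/2}$ for all $a,r>0$. Together with Definition 2.3, this gives (10). Taking $r=\kappa$ and using that $(\kappa+r)M_r$ is nonincreasing gives the first part of (11). The second part follows from $2\beta\le1/(10\kappa)$. ∎

The next three lemmas are deterministic. They concern the first $K$ epochs of a run of Algorithm 1 that makes little progress, in the sense that
$$V_0\ge7\kappa\epsilon,\qquad t_K<\kappa,\qquad\sum_{k<K}X_k\le\frac1{20},\qquad V_k>\frac{V_0}2>0\quad(0\le k\le K).\tag{12}$$
Put $\psi_k(r)=\log(M_r(\tilde w_k)/V_0)$. Under (12), inequality (11) gives $V_k\le2V_0$. Lemma 2.4 then gives
$$-\log(2+2r/\kappa)\le\psi_k(r)\le\log(4\kappa)\qquad(k\le K,\ r\ge0).\tag{13}$$
From (10),
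$$\psi_{k+1}(r)\le\psi_k(r+a_k/2)+X_k(1+a_k/r).\tag{14}$$

Let $\Lambda=\lceil\log_2(2\kappa)\rceil$. A sequence in $[1,\kappa]$ can neither double nor halve $\Lambda$ times in succession. For a parameter $A\ge1$, call epoch $k$ *regular* if $Z_k\le A\,\mathbb E_kZ_k$.

**Lemma 2.8.** *There are absolute constants $c_1\in(0,1]$ and $C_1\in\mathbb N$ such that, under (12), any $C_1\Lambda^3$ consecutive regular epochs include one of duration at least*
$$h\triangleq\frac{c_1}{\Lambda\sqrt{A\beta}}.$$

*Proof.* Let $\delta=10^{-3}$ and $c_1\le\delta$. Consider a regular epoch with $a=a_k<h$, and put $u=\|g_k\|$. Then $aX_k\le c_1^2/\Lambda^2$, so $Z_k\le\delta^2u^2$. We first show that
$$\psi_k(0)-\psi_k(2a/\delta)\le\delta\quad\Longrightarrow\quad a_{k+1}\ge2a.\tag{15}$$

Use (8) with $x=\tilde w_k$ and $R=a/\delta$. The hypothesis of (15) and (4) give
$$(1-\delta)u^2\le M_{2R}(x)\le\tfrac12\big(v^2+M_R(x)\big).$$
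Since $v^2\le M_R(x)\le u^2$, we get $(1-2\delta)u^2\le v^2\le u^2$. Also,
$$\|g_{k+1}\|^2\le(1+\delta)M_\delta(\tilde w_{k+1})\le(1+\delta)^2u^2.$$
The point $z$ of Definition 2.3 satisfies $\|\tilde w_{k+1}-z\|\le\delta au$.

Let $w$ be $\tilde w_{k+1}$ or any of the gradient iterates from $x$ to $z$. Then $\|w-x\|\le2au$ and $\|\nabla G(w)\|\le3u$. From $\langle\nabla G(w),w-p\rangle\ge0$ we get $\langle\nabla G(w),\bar g\rangle\ge-6\delta u^2$. Therefore
$$\|\nabla G(w)\|^2=\|\nabla F(w)\|^2-v^2-2\langle\nabla G(w),\bar g\rangle\le17\delta u^2<(0.14u)^2.$$
It follows that
$$\|y_k\|\le0.28u,\qquad\|s_k\|\ge a(v-0.14u-\delta u)\ge0.85au.$$
In particular, $\langle s_k,y_k\rangle\ge\mu\|s_k\|^2\ge0.35\mu V_0\ge\epsilon$. The long stepsize is selected, and $a_{k+1}\ge\|s_k\|/\|y_k\|\ge2a$. This proves (15).

Now let
$$\Psi_k=\int_{\delta/4}^{2\kappa/\delta}\psi_k(r)\frac{dr}r,\qquad I_k=\int_{\delta/4}^{2\kappa/\delta}\big(\psi_k(r)-\psi_k(r+a/2)\big)\frac{dr}r\ge0.$$
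By (13) and (14), $|\Psi_k|\le C\Lambda^2$ and $\Psi_{k+1}\le\Psi_k-I_k+Cc_1^2/\Lambda$.

Suppose $a_{k+1}<2a$. By (5), $\psi_k$ decreases by at most $\delta/2$ on $[0,\delta/2]$. By (15), it therefore decreases by at least $\delta/2$ on $[\delta/2,2a/\delta]$. For each $t$ in the latter interval, the set $[t-\min(t,a)/2,\,t]$ lies in the range of integration and has $dr/r$-measure at least $\delta/4$. Writing $\psi_k(r)-\psi_k(r+a/2)=\int_r^{r+a/2}|\psi_k'(t)|\,dt$ and exchanging the integrals gives $I_k\ge\delta^2/8$.

Among any $\Lambda$ consecutive epochs, at least one fails to double the duration. If $c_1$ is small enough, each group of $\Lambda$ consecutive regular epochs of duration below $h$ thus lowers $\Psi$ by at least $\delta^2/16$. At most $C\Lambda^2$ such groups can occur in a row. ∎

From now on, fix
$$N=(2\Lambda+1)C_1\Lambda^3,\qquad A=8N,\qquad c_2=10^{-5}.$$
A block of consecutive epochs $j,\dots,k$ has duration $b=t_{k+1}-t_j$. We call it *bent* if $b\ge h$ and $q_{2b}(\tilde w_j)\ge c_2h$.

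**Lemma 2.9.** *Under (12), any $N$ consecutive regular epochs contain a block that is bent or has duration greater than $1/(2A\beta)$.*

*Proof.* **Choice of the block.** By Lemma 2.8, at least $2\Lambda+1$ of these epochs have duration at least $h$. List all such epochs as $k_0<k_1<\cdots$.

Some $1\le i\le\Lambda$ satisfies $a_{k_i}\ge a_{k_{i-1}}/2$. If $a_{k_i+1}\ge2a_{k_i}$, then $k_{i+1}=k_i+1$, and $i+1$ has the same property. This cannot happen $\Lambda$ times in a row. We thus find $k=k_i$ such that
$$a\triangleq a_k\ge a_{k_{i-1}}/2,\qquad a_{k+1}<2a.$$
Let $j<k$ be the largest index with $t_k-t_j\ge h$. Then $j\ge k_{i-1}$, and either $j=k_{i-1}$ or $a_j<h$. In both cases $a_j\le2a$. Hence $t_k-t_j\le h+a_j\le3a$ and $b=t_{k+1}-t_j\le4a$.

Use (8) with $x=\tilde w_j$ and $R=2b$. Suppose, for a contradiction, that $H\le c_2hv^2$ and $2A\beta b\le1$.

**Errors in the block.** For $j\le l\le k+1$, the snapshot $\tilde w_l$ tracks $x$ with duration $\tau_l=t_l-t_j$ and error $S_l=Z_j+\dots+Z_{l-1}$. Regularity and (9) give $Z_l\le A\beta a_l(H+S_l)$ for $l\le k$. By induction,
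$$S_l\le2A\beta\tau_lH\le H.$$

For $l\in\{k,k+1\}$, put $e_l=\tilde w_l-x+\tau_l\bar g$ and $\gamma_l=g_l-\bar g$. Since $\tau_l\ge h$ and $A\beta\le h^{-2}$, Lemma 2.4 gives
$$\|g_l\|^2\le2M_1(\tilde w_l)\le2\big(v^2+4H/\tau_l+S_l\big)\le4v^2\tau_l/h.$$
Set $\xi=0.008$, so that $\xi^2\ge6c_2$. Together with Lemma 2.6, we obtain
$$\|\gamma_l\|\le3v\sqrt{\tau_l/h},\qquad\|e_l\|\le\xi v\sqrt{\tau_lh}.\tag{16}$$

**The next stepsize.** The vectors $\gamma_l$ may be large, but convexity gives the one-sided bounds we need on their components along $\bar g$. Comparing $\tilde w_k$ with $x$, and $\tilde w_{k+1}$ with $p$, gives
$$\langle\gamma_k,\tau_k\bar g-e_k\rangle\le H,\qquad\langle\gamma_{k+1},b\bar g+e_{k+1}\rangle\ge0.$$
By (16), $\langle\gamma_k,\bar g\rangle\le4\xi v^2$ and $\langle\gamma_{k+1},\bar g\rangle\ge-3\xi v^2$. Since $s_k=-a\bar g+e_{k+1}-e_k$ and $y_k=\gamma_{k+1}-\gamma_k$,
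$$\langle s_k,y_k\rangle\le7\xi av^2+12\xi bv^2\le0.44av^2,$$
$$\|s_k\|^2\ge(1-4\xi)^2a^2v^2\ge0.93a^2v^2.$$
As $R<2\kappa$, (13) gives $(1+c_2)v^2\ge M_R(x)\ge V_0/6$. Hence $\langle s_k,y_k\rangle\ge\mu\|s_k\|^2\ge\mu V_0/7\ge\epsilon$. The long stepsize is selected, and it exceeds $2a$. This contradicts the choice of $k$. ∎

**Lemma 2.10.** *Under (12), the first $K$ epochs contain at most $C_2\Lambda\sqrt{\kappa/h}$ pairwise disjoint bent blocks, where $C_2$ is an absolute constant.*

*Proof.* Fix a disjoint family of bent blocks. For a power of two $\rho$, let $n_\rho$ be the number of its members with $\rho/4<b\le\rho/2$. Only the $O(\Lambda)$ values with $\max(2,h)\le\rho<4\kappa$ can occur. Put $\omega=c_2h/(3\rho^2)$.

If $\omega\kappa<1$, we use $n_\rho\le4\kappa/\rho$. These values of $\rho$ contribute at most $C\sqrt{\kappa/h}$ in total.

If $\omega\kappa\ge1$, define
$$P_i=\min_{r\ge\rho}\{\psi_i(r)+\omega(r-\rho)\}.$$
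By (13), the minimum is attained at some $r_i$, and $-\log10\le P_i\le\log(4\kappa)$. For any epoch $i<K$, use the trial value $r=r_i+\sqrt{a_iX_i/\omega}$ in $P_{i+1}$. Then (14) gives
$$P_{i+1}\le P_i+X_i+2\sqrt{\omega a_iX_i}.\tag{17}$$

Now consider a block $j,\dots,k$ counted by $n_\rho$. For $r\in[\rho,2\rho]$ we have $q_r(\tilde w_j)\ge c_2h$, so (5) gives $-\psi_j'(r)\ge\omega$. We may therefore take $r_j\ge2\rho$. Use the trial value $r=r_j-b/2\ge\rho$ in $P_{k+1}$ and iterate (14). Since $a_i\le b\le\rho$ in the block,
$$P_{k+1}\le P_j-\omega b/2+2\sum_{i=j}^kX_i.\tag{18}$$

Sum (18) over these blocks and (17) over all other epochs. By (12) and Cauchy–Schwarz,
$$n_\rho\,\omega\rho/8\le\log(40\kappa)+\tfrac1{10}+\sqrt{\omega\kappa}.$$
Thus $n_\rho\le C(\Lambda\rho/h+\sqrt{\kappa/h})$. In this case $\rho\le\sqrt{h\kappa}$, and summing over the powers of two completes the proof. ∎

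We can now prove the main result.

**Theorem 2.11.** *Consider Algorithm 1 with any $\epsilon\ge0$ under Assumptions 1–3. There is an absolute constant $c>0$ such that, with*
$$\theta=\frac{c}{\log^8(2\kappa)}\min\Big\{1,\frac{T^{1/4}}{\sqrt\kappa}\Big\},$$
*we have, for all $0\le j\le k$,*
$$\mathbb E\Delta_k\le\Big(1-\frac1{10\kappa}\Big)^{k-j}\min\big\{2\Delta_0,\ 3e^{-\theta j}\Delta_0+7\kappa^2\epsilon\big\}.\tag{19}$$

*Proof.* Let $J=\lceil A+C_2\Lambda\sqrt{\kappa/h}\rceil+1$ and $K=2JN$. Suppose first that $V_0>0$ and $V_0\ge7\kappa\epsilon$. Define the stopping time
$$k_*=\min\{k:\ t_k\ge\kappa\ \text{ or }\ V_k\le V_0/2\}.$$
It is bounded because $a_k\ge1$, and $t_{k_*}\le2\kappa$.

**A likely event.** By Corollary 1, $\mathbb E\sum_{k<k_*}X_k\le2\beta\kappa\le1/80$. So this sum exceeds $1/20$ with probability at most $1/4$.

Split the first $K$ epochs into $2J$ windows of $N$ epochs each. By Markov's inequality, a given window contains an irregular epoch with probability at most $N/A=1/8$. So the probability that more than $J$ windows do is at most $1/4$.

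Let $\mathcal E$ be the event that $\sum_{k<k_*}X_k\le1/20$ and at least $J$ windows are entirely regular. Then $\mathbb P(\mathcal E)\ge1/2$.

**Progress on this event.** If $k_*>K$ on $\mathcal E$, then (12) holds and Lemma 2.9 supplies $J$ disjoint blocks. At most $2A\beta\kappa\le A$ of them have duration greater than $1/(2A\beta)$. The others are bent, which contradicts Lemma 2.10.

Hence $k_*\le K$ on $\mathcal E$. There, (11) gives
$$V_{k_*}\le\max\{1/2,\ e^{1/10-1/5}\}V_0=e^{-1/10}V_0.$$

**Progress in expectation.** Put $m=\min(k_*,K)$ and $\Gamma=V_0-\mathbb EV_m$. The two parts of (11) give
$$\mathbb E(V_m-V_0)_+\le2\,\mathbb E\sum_{k<m}X_kV_k\le\frac1{10\kappa}\mathbb E\sum_{k<m}a_kV_k\le\Gamma.$$
Therefore
$$2\Gamma\ge\mathbb E(V_0-V_m)_+\ge\tfrac12(1-e^{-1/10})V_0\ge V_0/25.$$
Since $(V_k)$ is a supermartingale, $\mathbb EV_K\le\frac{49}{50}V_0$.

For the remaining values of $V_0$, we still have $\mathbb EV_K\le V_0$. So for every initial point and every $a_0\in[1,\kappa]$,
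$$\mathbb EV_K\le\tfrac{49}{50}V_0+\tfrac7{50}\kappa\epsilon.$$
Applying this conditionally every $K$ epochs gives
$$\mathbb EV_j\le(49/50)^{\lfloor j/K\rfloor}V_0+7\kappa\epsilon.$$
Together with (11) and $\Delta_k\le\kappa V_k\le2\Delta_k$, this proves (19) for every $0<\theta\le1/(50K)$.

**Size of $K$.** We have $N,A\le C\Lambda^4$ and $1/h\le C\Lambda^3\sqrt\beta$. Hence
$$K\le C\big(\Lambda^8+\Lambda^{13/2}\sqrt\kappa\,\beta^{1/4}\big).$$
If $T\le(2\kappa)^4$, then $\beta\le C\Lambda/T$. Otherwise $\kappa^2\beta\le C$. In both cases $K\le C\Lambda^8(1+\sqrt\kappa/T^{1/4})$, as required. ∎

**Corollary 2.** *Let $0<\alpha\le1/2$, $T=\max\{2n,\lceil C\kappa\log(2\kappa)\rceil\}$ and $0\le\epsilon\le\alpha\Delta_0/(14\kappa^2)$. Then Algorithm 1 reaches $\mathbb E\Delta_k\le\alpha\Delta_0$ at cost*
$$\tilde O\big((n+n^{3/4}\sqrt\kappa+\kappa^{5/4})\log(1/\alpha)\big).$$

*Proof.* Take $j=k=\lceil\theta^{-1}\log(6/\alpha)\rceil$ in (19). Each epoch costs $n+2T$ gradients. ∎

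**Remark 4.** In the error measure of [10], (19) gives
$$\mathbb E\|\tilde w_k-w_*\|^2\le3\kappa e^{-\theta k}\|\tilde w_0-w_*\|^2+14\kappa^2\epsilon/\mu.$$
The prefactor $\kappa$, absent in [10], affects the cost only logarithmically. For an arbitrary threshold, taking $j=0$ gives the cost $\tilde O((n\kappa+\kappa^2)\log(1/\alpha))$.

The factor $\sqrt\kappa/T^{1/4}$ enters the proof through the possibly large gradients at the snapshots in (16). Algorithm 2 does not use those gradients to compute its stepsize, and the factor disappears.

**Theorem 2.12.** *Under Assumptions 1–3, Algorithm 2 satisfies*
$$\mathbb E\Delta_k\le\tfrac32\kappa^2\big(1-\tfrac1{1100}\big)^k\Delta_0.$$
*With $T$ as in Corollary 2, it reaches $\mathbb E\Delta_k\le\alpha\Delta_0$ at cost $O\big((n+\kappa\log(2\kappa))\log(\kappa/\alpha)\big)$.*

*Proof.* Let $U_k=M_{2a_k}(\tilde w_k)/a_k$. We show that $\mathbb E_kU_{k+1}\le(1-\frac1{1100})U_k$. We may assume $\tilde w_k\ne w_*$.

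Write $a=a_k$, and use (8) with $x=\tilde w_k$ and $R=2a$. Then $aU_k=v^2+H/a$, and (9) gives $\mathbb E_kZ_k\le H/160$. Since $a_{k+1}\ge a$, Lemma 2.7 and (4) give
$$a_{k+1}U_{k+1}\le M_{5a/2}(x)+\frac{Z_k}{2a}\le aU_k-\frac H{5a}+\frac{Z_k}{2a}.\tag{20}$$

If $H>av^2/200$, then $H/a\ge aU_k/201$. The claim follows from (20), because $(\frac15-\frac1{320})/201>\frac1{1100}$.

Suppose $H\le av^2/200$. With conditional probability at least $159/160$, we have $Z_k\le H$. On that event, Lemma 2.6 gives
$$\|s_k\|^2\ge(av-\sqrt{6aH})^2\ge0.68a^2v^2,\qquad G(\tilde w_{k+1})\le4.5H.$$
Let $u=x+s_k/3$ and $u'=x+2s_k/3$. Convexity and nonnegativity of $G$ give
$$\langle\nabla F(u')-\nabla F(u),u'-u\rangle=\langle\nabla G(u'),\tilde w_{k+1}-u'\rangle+\langle\nabla G(u),x-u\rangle\le5.5H.$$
Hence $a_{k+1}\ge0.68a^2v^2/(49.5H)\ge2a$ on that event. By (20),
$$\mathbb E_kU_{k+1}\le\big(\tfrac12+\tfrac1{160}+\tfrac1{320}\big)U_k,$$
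which proves the claim in this case too.

Finally, (6) and $1\le a_k\le\kappa$ give $U_0\le\Delta_0$ and $U_k\ge2\Delta_k/(3\kappa^2)$. Each epoch costs $3n+2T$ gradients. ∎

## 3. A worst-case example

We now show that the slow phase in (19) really occurs. Once STSG selects the short stepsize, its durations can stay of order $1/L$, however long the epochs are.

**Theorem 3.1.** *Let $\kappa\ge4$, $T\ge2$, $\epsilon>0$ and $n,k\ge1$. There is a problem (1) in dimension $k+1$, with $L=1$ and $\mu=1/\kappa$, and an initial point for which Algorithm 1 with $a_0=1$ satisfies*
$$\Delta_0\le\frac{\kappa^2\epsilon}9,\qquad\Delta_k\ge\frac{\kappa^2\epsilon}{24}e^{-12k/\kappa}.$$

*Proof.* We take $f_1=\dots=f_n=F$, so the inner loop is gradient descent. The function will be separable, and in each epoch one more coordinate will enter a region of curvature $1$. We first prescribe the gradients and then construct $F$.

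Define positive numbers $b_0,\dots,b_k$ by
$$b_j^2=\frac\epsilon2(1+6\mu)^{-j}\quad(j<k),\qquad b_k^2=\frac\epsilon2\sum_{j\ge k}(1+6\mu)^{-j}.$$
Then $\sum_{j>i}b_j^2=b_i^2/(6\mu)$ for $i<k$. Put $\lambda_{ij}=1$ for $j\le i$ and $\lambda_{ij}=\mu$ for $j>i$. Starting from $a_0=1$ and $g_{0j}=b_j$, define for $i<k$
$$g_{i+1,j}=\Big(1-\frac{a_i\lambda_{ij}}T\Big)^Tg_{ij},\qquad y_{ij}=g_{i+1,j}-g_{ij},\qquad a_{i+1}=\frac{\sum_jy_{ij}^2/\lambda_{ij}}{\sum_jy_{ij}^2}.$$

We show by induction that $1\le a_i\le2$. Assume this up to index $i$. For $j\ge i$ we have $g_{ij}=\pi_ib_j$, where $\pi_i=\prod_{l<i}(1-a_l\mu/T)^T$. Therefore
$$\sum_{j>i}y_{ij}^2/\mu\le a_i^2\pi_i^2b_i^2/6\le(1-e^{-a_i})^2\pi_i^2b_i^2\le y_{ii}^2.$$
This gives $1\le a_{i+1}\le2$. For $j\le i$ we have $|y_{ij}|\le g_{ij}\le e^{-(i-j)}b_j$, so
$$\sum_jy_{ij}^2/\lambda_{ij}\le\frac\epsilon2\Big(\frac1{1-e^{-2}}+\frac23\Big)<\epsilon.\tag{21}$$

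Now let $F(w)=\sum_{j=0}^k\phi_j(w^{(j)})$, where $\phi_j(0)=0$ and
$$\phi_j'(u)=\min\{u,\ \mu u+(1-\mu)g_{jj}\}\quad(j<k),\qquad\phi_k'(u)=\mu u.$$
This function is $\mu$-strongly convex, has a $1$-Lipschitz gradient, and is minimized at $0$. Choose $\tilde w_0$ with gradient $(b_0,\dots,b_k)$.

On a piece where $\phi_j'$ has slope $\lambda$, a gradient step multiplies the derivative by $1-\eta\lambda$. With the prescribed durations, coordinate $j<k$ stays on the piece of slope $\mu$ until it reaches the breakpoint $g_{jj}$ at the start of epoch $j$. Afterwards it stays in $[0,g_{jj}]$, where the slope is $1$.

The displacement of coordinate $j$ in epoch $i$ is thus $y_{ij}/\lambda_{ij}$. By (21), Algorithm 1 selects the short stepsize, which equals the prescribed $a_{i+1}$. By induction, the algorithm follows the recursion above.

Finally, $\pi_k\ge(1-2\mu)^k\ge e^{-3\mu k}$. Hence
$$\Delta_0\le\frac\kappa2\sum_jb_j^2\le\frac{\kappa^2\epsilon}9,\qquad\Delta_k\ge\frac\kappa2\pi_k^2b_k^2\ge\frac{\kappa^2\epsilon}{24}e^{-12k/\kappa}.\qquad∎$$

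Thus, in a bound valid for all dimensions, the level $\kappa^2\epsilon$ and the exponent $1/\kappa$ in (19) can be improved only by constant factors.

## 4. Conclusions

STSG converges linearly with epochs of length $O(\kappa\log\kappa)$. Above the error level $\kappa^2\epsilon$, it needs $\tilde O(1+\sqrt\kappa/T^{1/4})$ epochs per halving of the error. Below that level it needs $\Theta(\kappa)$ epochs per halving in the worst case, so the threshold should be chosen according to the target accuracy. The interior two-point rule matches the cost of tuned SVRG up to logarithmic factors.

We have not optimized the constants or the powers of the logarithm. We also do not claim that the factor $\sqrt\kappa/T^{1/4}$ is optimal for the unmodified long stepsize.
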